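# A SHORT PROOF OF WALD AND SIEVE CONSISTENCY IN REML ESTIMATION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of both theorems of Jiang (1997) on maximizers of the restricted Gaussian likelihood in linear mixed models. The random effects and errors are independent, with uniformly integrable fourth powers, and the number of fixed effects may grow. In an unconfounded balanced model in which every random factor has a growing number of levels, the global maximizer is consistent, even if some random effects have variance zero. In a general model with positive variance components that is asymptotically identifiable and infinitely informative at the true parameter, the maximizer over a slowly expanding box is consistent. The permitted boxes include Jiang's. Both estimates are asymptotically normal if the variance components are positive and the model is nondegenerate. Consistency follows from the sign of one directional derivative, together with the Cauchy–Schwarz inequality in the balanced case and the mean value property of holomorphic functions in the general case.

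## 1. Introduction.

Likelihood equations may have several roots. A consistency theorem in the style of Cramér (1946) says that one of them is near the truth, while a theorem in the style of Wald (1949) says this of the global maximizer. Between the two lies the method of sieves [Grenander (1981)], which maximizes over sets expanding to fill the parameter space. We study restricted maximum likelihood (REML) estimation in the mixed model

$$
y=X\beta+Z_1\alpha_1+\cdots+Z_s\alpha_s+\varepsilon. \tag{1}
$$

The known matrices $X$ and $Z_i$ have sizes $N\times p$ and $N\times m_i$, and $X$ has rank $p<N$. The parameters of interest are the variances of the random effects $\alpha_i$ and of the errors $\varepsilon$.

Consistent roots were obtained under normality by Miller (1977) for maximum likelihood and by Cressie and Lahiri (1993) for REML. Richardson and Welsh (1994) removed normality for nested models, and Jiang (1996) did so for general models with unbounded $p$. Jiang (1997) then proved Wald consistency in the balanced case and sieve consistency in general, and we know of no other proof of these theorems in their full generality. Among later works, Dicker and Erdogdu (2017) use chaining to study the global maximizer with one random factor and sub-Gaussian effects. Shedden and Ekvall (2026) study score-based inference near the boundary under normality.

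Jiang's proofs compare likelihood values. The balanced case needs three uniform inequalities, obtained by case analysis. The general case needs a second-order matrix expansion, a grid, five exponents and a compactness argument for identifiability. For asymptotic normality the reader is referred to Jiang (1996).

We use only the fact that, at a maximizer, the likelihood cannot increase in the direction of the true parameter. The resulting inequality already has a squared error on its left side, so no expansion is needed to produce one. Under the independence and moment assumptions of Section 2, we prove the following.

1. In unconfounded balanced models with all $m_i\to\infty$, the global maximizer is consistent at the rates in Jiang's Theorem 3.1.
2. In general models with positive variance components, the sieve estimate is consistent at the rates in his Theorem 4.1. His identifiability and information conditions are needed only at the true parameter, and the sieve may be wider.
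3. In both settings the estimates are asymptotically normal, provided the variance components are positive and the model is nondegenerate.

No result from either of Jiang's papers is assumed, but several ideas are borrowed. First-order inequalities on convex sets are a standard tool in M-estimation [e.g., Loh and Wainwright (2015)]. The decomposition of a balanced design into strata is classical [Nelder (1965)]. The eigenvalue ratios in Section 3 are those of Jiang (1997), and our (11) is a variant of his (21). Bachoc (2014, 2018) controls suprema in covariance estimation by Sobolev embedding. We use its holomorphic counterpart, familiar from tightness proofs for random analytic functions [e.g., Fill and Janson (2022)]. The central limit theorem for quadratic forms is well known [Whittle (1964), Jiang (1996), Götze and Tikhomirov (1999)]. We include a proof by the method of Stein (1972) and Tikhomirov (1980).

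Section 2 contains the basic inequality. Sections 3 and 4 treat the balanced and general cases, and Section 5 proves asymptotic normality for both. An example and some remarks follow in Sections 6 and 7.

## 2. Definitions, assumptions, and two simple lemmas.

Put $\alpha_0=\varepsilon$, $Z_0=I$ and $m_0=N$. The number $s$ and the true variances $\phi^*=(\phi_0^*,\dots,\phi_s^*)$ are fixed. The design and the distributions may change with $N$. Throughout we assume:

A1. The vectors $\alpha_0,\dots,\alpha_s$ are independent, and $\alpha_i$ has i.i.d. entries with mean $0$ and variance $\phi_i^*$.

A2. The variables $\alpha_{i1}^4$ are uniformly integrable over $i$ and $N$.

The parameter space is $\Phi=\{\phi:\phi_0>0,\ \phi_1,\dots,\phi_s\ge0\}$, and $\phi^*\in\Phi$. We also use the parametrization $\theta=(\lambda,\mu_1,\dots,\mu_s)$, where $\lambda=\phi_0$ and $\mu_i=\phi_i/\phi_0$. The model has *positive variance components* if every $\phi_i^*>0$. It is *nondegenerate* if $\inf_N\min_i\operatorname{var}(\alpha_{i1}^2)>0$.

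We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Positive constants $c,C$ do not depend on $N$ or on the running parameter $\phi$, and $a\asymp b$ means $cb\le a\le Cb$. Bounds are asserted for large $N$, and estimates are taken to be measurable.

Let $n=N-p$, and let the $n$ columns of $A$ be an orthonormal basis of the orthogonal complement of the column space of $X$. Set $z=A'y$, $G_i=A'Z_iZ_i'A$ and $U(\phi)=\sum_{i=0}^s\phi_iG_i$. Up to a constant, the restricted Gaussian log-likelihood is

$$
L(\phi)=-\tfrac12\log\det U(\phi)-\tfrac12z'U(\phi)^{-1}z. \tag{2}
$$

The *REML equations* are $\nabla L=0$. We standardize by $U_*=U(\phi^*)$, putting

$$
u=U_*^{-1/2}z,\qquad \Sigma=U_*^{-1/2}U(\phi)U_*^{-1/2},\qquad D=\Sigma-I,\qquad Q(B)=u'Bu-\operatorname{tr}B .
$$

A hat on a function of $\phi$ denotes its value at an estimate $\hat\phi$.

Following Jiang (1997), define $V_0(\theta)=I/\lambda$ and $V_i(\theta)=\lambda U(\phi)^{-1/2}G_iU(\phi)^{-1/2}$ for $i\ge1$. Write $V_i=V_i(\theta^*)$. Since $\phi_i^*G_i\le U_*$, we have $\|V_i\|\le1/\theta_i^*$ when $\theta_i^*>0$. With $\Delta=\phi-\phi^*$, the identity $G_0=U_*/\lambda^*-\sum_{i\ge1}\mu_i^*G_i$ gives

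$$
D=\sum_{i=0}^st_iV_i,\qquad t_0=\Delta_0,\qquad t_i=\frac{\Delta_i-\mu_i^*\Delta_0}{\lambda^*}=\frac{\lambda}{\lambda^*}(\mu_i-\mu_i^*)\quad(i\ge1). \tag{3}
$$

By *rates* we mean numbers $p_i=p_i(N)\to\infty$ with $p_0=\sqrt n$ and $p_i\le Cp_0$. With $\Lambda=\operatorname{diag}(p_0,\dots,p_s)$, we can write (3) as

$$
\Lambda t=\Gamma_N\Lambda\Delta. \tag{4}
$$

Here $\Gamma_N$ is triangular, with diagonal $(1,1/\lambda^*,\dots,1/\lambda^*)$ and bounded entries, so its inverse is also bounded. Thus, if one of $\Lambda\hat\Delta$, $\Lambda\hat t$ and $\Lambda(\hat\theta-\theta^*)$ is $O_P(1)$, then all three are, and the last two differ by $o_P(1)$.

Let $\mathcal I_N$ have entries $\operatorname{tr}(V_iV_j)/(p_ip_j)$, so that $\|D\|_F^2=(\Lambda t)'\mathcal I_N(\Lambda t)$. We call the rates *regular* if

$$
cI\le\mathcal I_N\le CI. \tag{5}
$$

Let $\mathcal J_N$ be the covariance matrix of $\xi=(Q(V_i)/p_i)_{0\le i\le s}$, and put $\mathcal M_N=\mathcal J_N^{-1/2}\mathcal I_N$. An estimate is *asymptotically normal with rates* $p_i$ if $\mathcal M_N$ and $\mathcal M_N^{-1}$ are bounded and

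$$
\mathcal M_N\Lambda(\hat\theta-\theta^*)\xrightarrow{d}N(0,I),\qquad
\mathcal M_N\Gamma_N\Lambda(\hat\phi-\phi^*)\xrightarrow{d}N(0,I). \tag{6}
$$

Finally, let $w$ list the variables $\alpha_{ij}/\sqrt{\phi_i^*}$ for which $\phi_i^*>0$. Then $u=Rw$ for a nonrandom matrix $R$, and $RR'=\operatorname{cov}(u)=I$. Hence $Q(B)=w'Hw-\operatorname{tr}H$, where $H=R'BR$ has the same two norms as $B$.

**LEMMA 2.1.** *For nonrandom symmetric $B$, real or complex, $E|Q(B)|^2\le C\|B\|_F^2$. If $B$ is real and the model is nondegenerate, then also $EQ(B)^2\ge c\|B\|_F^2$.*

PROOF. The variables $w_k^2-1$ and $w_kw_l$, $k<l$, are centered and uncorrelated. Therefore, for every real symmetric $H$,

$$
\operatorname{var}(w'Hw)=\sum_kh_{kk}^2\operatorname{var}(w_k^2)+2\sum_{k\ne l}h_{kl}^2. \tag{7}
$$

Apply this with $H=R'BR$, separating real and imaginary parts if necessary. □

Polarizing (7) shows that $\mathcal J_N$ is the matrix $J_N=2I_N+K_N$ of Jiang (1997) at the true parameter. Our $\mathcal I_N$ is his $I_N$.

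**LEMMA 2.2.** *If $\phi$ maximizes $L$ over a convex subset of $\Phi$ containing $\phi^*$, then*

$$
\|\Sigma^{-1}D\|_F^2\le Q(\Sigma^{-1}D\Sigma^{-1}). \tag{8}
$$

*If $\phi$ solves the REML equations, then*

$$
\operatorname{tr}(\Sigma^{-1}V_i\Sigma^{-1}D)=Q(\Sigma^{-1}V_i\Sigma^{-1}),\qquad 0\le i\le s. \tag{9}
$$

PROOF. Up to a constant, $2L=-\log\det\Sigma-u'\Sigma^{-1}u$. Its derivative as $\Sigma$ moves in the direction $V$ is

$$
u'\Sigma^{-1}V\Sigma^{-1}u-\operatorname{tr}(\Sigma^{-1}V)
=Q(\Sigma^{-1}V\Sigma^{-1})-\operatorname{tr}(\Sigma^{-1}V\Sigma^{-1}D).
$$

By (3), taking $V=V_i$ gives (9). At a maximizer, the derivative in the direction $-D$, which points toward $\phi^*$, is nonpositive. This is (8), because $\Sigma^{-1}D=I-\Sigma^{-1}$ is symmetric. □

## 3. The balanced case: global maximizers.

Consider a balanced design with a fixed number $r$ of factors and one further index for replication. Discard the last index if it has only one level. The remaining indices form a set $\Omega$ with $|\Omega|\le r+1$, and index $q$ has $n_q\ge2$ levels.

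For $T\subseteq\Omega$, let $Z_T$ be the Kronecker product whose $q$th factor is $I_{n_q}$ for $q\in T$ and the column of ones $1_{n_q}$ otherwise. The model is *balanced* if $X=Z_{T_X}$ and $Z_i=Z_{T_i}$ for some sets $T_X$ and $T_i$. Thus $T_0=\Omega$ and $m_i=\prod_{q\in T_i}n_q$. It is *unconfounded* if $\operatorname{rank}(X,Z_i)>p$ for $0\le i\le s$ and the matrices $Z_iZ_i'$, $0\le i\le s$, are linearly independent. In that case the sets $T_i$ are distinct, and none is contained in $T_X$.

Let $E_T$ be the tensor product whose $q$th factor is $1_{n_q}^\perp$ for $q\in T$ and $\operatorname{span}(1_{n_q})$ otherwise. These spaces decompose $\mathbb R^N$ orthogonally and have dimensions $d_T=\prod_{q\in T}(n_q-1)$. On $E_T$, the matrix $Z_iZ_i'$ acts as the scalar $N/m_i$ if $T\subseteq T_i$, and as zero otherwise. The column space of $X$ is the sum of the $E_T$ with $T\subseteq T_X$.

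From now on $T$ ranges over the sets not contained in $T_X$. Writing $\Pi_T$ for the orthogonal projection onto $A'E_T$, we obtain

$$
U(\phi)=\sum_T\gamma_T(\phi)\Pi_T,\qquad \gamma_T(\phi)=\sum_{i:\,T\subseteq T_i}\frac N{m_i}\phi_i\ \ge\ \gamma_\Omega(\phi)=\phi_0. \tag{10}
$$

Put $\rho_T=\gamma_T(\phi^*)/\gamma_T(\phi)$, so that $\Sigma^{-1}=\sum_T\rho_T\Pi_T$. Abbreviate $\rho_i=\rho_{T_i}$ and $d_i=d_{T_i}$. Then $2^{-r-1}m_i\le d_i\le m_i$, and in particular $n\asymp N$.

Some of the $d_T$ may stay bounded. The next lemma shows that the $s+1$ large strata $E_{T_i}$ control both the other strata and the parameter.

**LEMMA 3.1.** *In an unconfounded balanced model, for all $\phi\in\Phi$,*

$$
\max_T\rho_T\le\sum_{i=0}^s\rho_i, \tag{11}
$$

$$
\sum_{i=0}^sm_i\Delta_i^2\le C\sum_{i=0}^sd_i(\rho_i^{-1}-1)^2\le C\|D\|_F^2. \tag{12}
$$

PROOF. By (10), $\gamma_T(\phi^*)\le\sum_{i:\,T\subseteq T_i}\gamma_{T_i}(\phi^*)$, and $\gamma_T(\phi)\ge\gamma_{T_i}(\phi)$ for each $i$ in this sum. Division gives (11).

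Next, $\gamma_{T_i}(\Delta)=(\rho_i^{-1}-1)\gamma_{T_i}(\phi^*)$ and $\gamma_{T_i}(\phi^*)\le CN/m_i$. Multiplication by $m_i^{3/2}/N$ yields

$$
\Big|\sqrt{m_i}\,\Delta_i+\sum_{j:\,T_j\supsetneq T_i}(m_i/m_j)^{3/2}\sqrt{m_j}\,\Delta_j\Big|\le C\sqrt{d_i}\,|\rho_i^{-1}-1| .
$$

Order the $T_i$ by size. The linear forms in the variables $\sqrt{m_j}\Delta_j$ on the left then have a triangular matrix with unit diagonal and entries in $[0,1]$. Its inverse is bounded, which proves the first inequality in (12). The second follows from $\|D\|_F^2=\sum_Td_T(\rho_T^{-1}-1)^2$. □

Let $\hat\phi$ maximize $L$ over $\Phi$, and let it be any fixed point of $\Phi$ if no maximizer exists.

**THEOREM 3.1.** *Suppose that the model is balanced and unconfounded, and that $m_i\to\infty$ for all $i$. Take $p_0=\sqrt{N-p}$ and $p_i=\sqrt{m_i}$ for $i\ge1$.*

(i) *A maximizer exists with probability tending to one, and $\Lambda(\hat\theta-\theta^*)$ and $\Lambda(\hat\phi-\phi^*)$ are bounded in probability. In particular, both estimates are consistent.*

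(ii) *If the model also has positive variance components and is nondegenerate, then the estimate is asymptotically normal with rates $p_i$.*

PROOF OF (i). By Lemma 2.1, $W^2=\sum_TQ(\Pi_T)^2/d_T$ is $O_P(1)$. In particular, $|\Pi_\Omega u|^2=d_0+O_P(\sqrt{d_0})$, so $\Pi_\Omega z\ne0$ with probability tending to one. By (10),

$$
-2L(\phi)\ge(n-1)\log\phi_0+\log\max_i\phi_i+|\Pi_\Omega z|^2/\phi_0 .
$$

When $\Pi_\Omega z\neq0$, the right side tends to infinity as $\phi_0\to0$ or $\max_i\phi_i\to\infty$. Hence a maximizer exists.

Evaluate the ratios at this maximizer, and put $S^2=\sum_Td_T(1-\rho_T)^2$ and $\bar\rho=\max_i\rho_i$. Inequality (8), Cauchy–Schwarz and (11) give

$$
S^2\le\sum_T\rho_T(1-\rho_T)Q(\Pi_T)\le(s+1)\,\bar\rho\,SW .
$$

Consequently

$$
\sqrt{\min_id_i}\;|\bar\rho-1|\le S\le(s+1)\,\bar\rho\,W. \tag{13}
$$

Dividing by $\bar\rho$ shows that $\bar\rho\to1$ in probability, and then (13) gives $S=O_P(1)$. Thus each $\rho_i\to1$ in probability and $\sqrt{d_i}(\rho_i^{-1}-1)=O_P(1)$. Now (12) gives $\Lambda\hat\Delta=O_P(1)$, and the assertion for $\hat\theta$ follows from (3) and (4). □

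Part (ii) is proved in Section 5.

## 4. The general case: maximizers over a sieve.

In this section the variance components are positive. We recall Jiang's two conditions.

**DEFINITION 4.1.** The model is *infinitely informative* at $\theta$ if $\|V_i(\theta)\|_F\to\infty$ for every $i$. It is *asymptotically identifiable* at $\theta$ if the smallest eigenvalue of the matrix with entries

$$
\frac{\operatorname{tr}(V_i(\theta)V_j(\theta))}{\|V_i(\theta)\|_F\,\|V_j(\theta)\|_F}
$$

has a positive lower limit.

Let $\mathbf 1=(1,\dots,1)$ and $q_N=\min_i\|V_i(\mathbf 1)\|_F$. Take $p_0=\sqrt n=\|V_0(\mathbf 1)\|_F$ and any $p_i\asymp\|V_i(\mathbf 1)\|_F$ for $i\ge1$.

**LEMMA 4.1.** *If both conditions hold at $\theta^*$, then $q_N\to\infty$ and the $p_i$ are regular rates.*

PROOF. We have $cU(\mathbf 1)\le U_*\le CU(\mathbf 1)$. Also $\operatorname{tr}(BG_iBG_i)$ is increasing in the positive semidefinite matrix $B$, since a product of two such matrices has nonnegative trace. Hence $\|V_i\|_F\asymp\|V_i(\mathbf 1)\|_F\asymp p_i$. This gives $q_N\to\infty$ and $p_i\le C\sqrt n\,\|V_i\|\le Cp_0$.

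The matrix $\mathcal I_N$ is obtained from that in Definition 4.1 by multiplying on both sides by $\operatorname{diag}(\|V_i\|_F/p_i)$. This proves (5). □

To bound the right side of (8), write $\phi_i=\phi_i^*e^{x_i}$ with $x\in\mathbb R^{s+1}$. Then

$$
\Sigma=\Sigma_x=\sum_ie^{x_i}H_i,\qquad H_i=\phi_i^*U_*^{-1/2}G_iU_*^{-1/2}\ge0,\qquad\sum_iH_i=I .
$$

Put $x_-=\min_ix_i$, $x_+=\max_ix_i$ and $f_i(x)=Q(\Sigma_x^{-1}V_i\Sigma_x^{-1})$. The following lemma needs neither condition of Definition 4.1.

**LEMMA 4.2.** *For each $\epsilon>0$ there are random variables $W_i\ge0$, with $EW_i\le C_\epsilon\|V_i\|_F$, such that*

$$
|f_i(x)|+|\nabla f_i(x)|\le W_i\exp(-2x_-+\epsilon|x|_\infty)\qquad\text{for all }x\in\mathbb R^{s+1}. \tag{14}
$$

PROOF. Let $\mathcal S=\{\zeta\in\mathbb C^{s+1}:|\operatorname{Im}\zeta_j|\le1\text{ for all }j\}$. If $\zeta\in\mathcal S$ has real part $x$ and $v$ is a complex unit vector, then

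$$
|\Sigma_\zeta v|\ge\operatorname{Re}(\bar v'\Sigma_\zeta v)=\sum_je^{x_j}\cos(\operatorname{Im}\zeta_j)\,\bar v'H_jv\ge\tfrac12e^{x_-}.
$$

Thus $\|\Sigma_\zeta^{-1}\|\le2e^{-x_-}$, and $f_i$ extends holomorphically to a neighborhood of $\mathcal S$. Lemma 2.1 gives $E|f_i(\zeta)|\le Ce^{-2x_-}\|V_i\|_F$.

Define $\omega(\zeta)=\exp(2x_--\epsilon|x|_\infty)$ and $\widetilde W_i=\int_{\mathcal S}|f_i|\,\omega$, the integral being with respect to Lebesgue measure. By Tonelli's theorem,

$$
E\widetilde W_i\le C\|V_i\|_F\int_{\mathbb R^{s+1}}e^{-\epsilon|x|_\infty}\,dx=C_\epsilon\|V_i\|_F .
$$

Now fix a real $x$, and let $\mathbb D\subset\mathcal S$ be the unit polydisc centered at $x$. Integrating the Taylor series of $f_i$ term by term gives the mean value formulas

$$
f_i(x)=\frac1{\pi^{s+1}}\int_{\mathbb D}f_i,\qquad
\partial_jf_i(x)=\frac2{\pi^{s+1}}\int_{\mathbb D}f_i(\zeta)\,\overline{(\zeta_j-x_j)} .
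$$

Since $\omega\ge e^{-2-\epsilon}\omega(x)$ on $\mathbb D$, inequality (14) holds with $W_i$ a constant multiple of $\widetilde W_i$. □

**THEOREM 4.1.** *Suppose that the model has positive variance components and is asymptotically identifiable and infinitely informative at $\theta^*$. Let $\hat\phi$ maximize $L$ over $[\delta_N,M_N]^{s+1}$, where $\delta_N>0$ and $M_N$ are nonrandom. Assume that these boxes eventually contain a fixed neighborhood of $\phi^*$, and that*

$$
M_N/\delta_N=O(q_N^\nu)\qquad\text{for some }\nu<1/2. \tag{15}
$$

(i) *The estimate is consistent, and $\|V_i(\mathbf 1)\|_F(\hat\phi_i-\phi_i^*)=O_P(1)$ for all $i$. With probability tending to one, it solves the REML equations.*

(ii) *If the model is also nondegenerate, then the estimate is asymptotically normal with rates $p_0=\sqrt{N-p}$ and any $p_i\asymp\|V_i(\mathbf 1)\|_F$, $i\ge1$.*

REMARK 1. This contains Theorem 4.1 of Jiang (1997), which assumes both conditions at every interior parameter. His sieves satisfy $\delta_N\to0$, $M_N\to\infty$, $\delta_N\ge cq_N^{-a}$ and $M_N\le Cq_N^b$. His conditions (32) and (33) force $a+b<2/(3s+7)<1/2$, so (15) holds. We read the norm in his definition of $q_N$ as the Frobenius norm, as his proof requires.

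REMARK 2. Jiang states part (ii) for $\hat\phi$, but with the matrix $\mathcal M_N$, which is computed in the coordinates $\theta$. That matrix standardizes $\hat\theta$. For $\hat\phi$ it must be multiplied by the Jacobian $\Gamma_N$, which cannot in general be omitted since $\det\Gamma_N=(\lambda^*)^{-s}$. Both versions are included in (6).

PROOF OF (i). Choose $\epsilon>0$ with $\nu(2+\epsilon)<1$. By Lemmas 4.1 and 4.2, $W=\sum_iW_i/p_i=O_P(1)$. At the maximizer we have $\|\Sigma\|\le e^{x_+}$, so (5), (8) and (3) give

$$
c|\Lambda t|^2\le\|D\|_F^2\le e^{2x_+}\|\Sigma^{-1}D\|_F^2\le e^{2x_+}\sum_it_if_i(x).
$$

Applying (14), we obtain

$$
|\Lambda\hat t|\le CW\exp\{2(\hat x_+-\hat x_-)+\epsilon|\hat x|_\infty\}. \tag{16}
$$

Both $\hat\phi$ and $\phi^*$ lie in the box. The exponential is therefore at most $C(M_N/\delta_N)^{2+\epsilon}=o(q_N)$. Since $p_i\ge cq_N$, it follows that $\hat t\to0$ in probability. Hence $\hat\phi\to\phi^*$ and $\hat x\to0$ in probability.

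A second use of (16) now gives $\Lambda\hat t=O_P(1)$, and (4) gives $\Lambda\hat\Delta=O_P(1)$. Finally, consistency places $\hat\phi$ in the interior of the box with probability tending to one, and an interior maximizer satisfies $\nabla L=0$. □

## 5. Asymptotic normality.

Recall that the entries of $w$ are independent and standardized, with uniformly integrable fourth powers.

**LEMMA 5.1.** *Let $H=H_N$ be nonrandom, real and symmetric, with $\|H\|_F=O(1)$ and $\|H\|\to0$. If $F=w'Hw-\operatorname{tr}H$ has variance $1$, then $F\xrightarrow{d}N(0,1)$.*

PROOF. Let $H^\circ$ be $H$ with its diagonal set to zero, so that $\|H^\circ\|\le2\|H\|$. Put $v=H^\circ w$ and

$$
X_k=h_{kk}(w_k^2-1)+w_kv_k,\qquad Y_k=X_k+w_kv_k .
$$

Then $F=\sum_kX_k$, and neither $v_k$ nor $F-Y_k$ involves $w_k$. If $E_k$ denotes integration over $w_k$ alone, then $E_kX_k=0$ and

$$
g_k:=E_k(X_kY_k)=h_{kk}^2\operatorname{var}(w_k^2)+3h_{kk}(Ew_k^3)v_k+2v_k^2 .
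$$

By (7), $\sum_kg_k$ has mean $1$. Its random part is $3b'H^\circ w+2w'(H^\circ)^2w$, where $b_k=h_{kk}Ew_k^3$. By (7) again, its variance is at most $C\|H\|^2\|H\|_F^2\to0$. Hence $\sum_kg_k\to1$ in $L^2$.

For $\tau$ in a bounded interval,

$$
E[X_ke^{\mathrm i\tau F}]
=E[X_k(e^{\mathrm i\tau Y_k}-1)e^{\mathrm i\tau(F-Y_k)}]
=\mathrm i\tau E[g_ke^{\mathrm i\tau F}]+O(e_k),
$$

where $e_k=E[(|X_kY_k|+|g_k|)\min(1,|Y_k|)]$. In the last step we replaced $e^{\mathrm i\tau Y_k}-1$ by $\mathrm i\tau Y_k$, integrated over $w_k$, and replaced $F-Y_k$ by $F$.

To sum the errors, let $a_k^2=\sum_lh_{kl}^2$ and omit the indices with $a_k=0$. We have $|h_{kk}|\le a_k\le\|H\|$ and $Ev_k^4\le Ca_k^4$. Thus $w_kv_k/a_k$ is bounded in $L^4$ and $g_k/a_k^2$ is bounded in $L^2$. Together with A2, this makes $(|X_kY_k|+|g_k|)/a_k^2$ uniformly integrable over $k$ and $N$. Since $\max_kEY_k^2\le C\|H\|^2\to0$, we obtain $\max_ke_k/a_k^2\to0$. As $\sum_ka_k^2=O(1)$, it follows that $\sum_ke_k\to0$.

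The characteristic function $\psi$ of $F$ therefore satisfies $\psi'(\tau)=-\tau\psi(\tau)+o(1)$, uniformly on bounded intervals. Integrating $(e^{\tau^2/2}\psi)'=o(1)$ from $0$ gives $\psi(\tau)\to e^{-\tau^2/2}$. □

PROOF OF PART (ii) OF THEOREMS 3.1 AND 4.1. In both theorems the rates are regular. For Theorem 4.1 this is Lemma 4.1. For Theorem 3.1, the upper bound in (5) follows from $\|V_i\|_F^2\le\operatorname{rank}(V_i)\|V_i\|^2\le Cp_i^2$. For the lower bound, (4) and (12) give $|\Lambda t|^2\le C\|D\|_F^2$ for $t$ near $0$, and hence for all $t$ by homogeneity.

Lemma 2.1 gives $c\mathcal I_N\le\mathcal J_N\le C\mathcal I_N$. Thus $\mathcal J_N$, $\mathcal M_N$ and their inverses are bounded.

By part (i), equations (9) hold at $\hat\phi$ with probability tending to one. Moreover $\hat x=o_P(1)$, $\|\hat\Sigma^{-1}-I\|=o_P(1)$ and $\|\hat D\|_F=O_P(1)$. Since $\|V_i\|_F\le Cp_i$, the left side of (9) is

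$$
\operatorname{tr}(V_i\hat D)+o_P(p_i)=p_i(\mathcal I_N\Lambda\hat t)_i+o_P(p_i).
$$

By the gradient bound in (14), the right side is $f_i(\hat x)=f_i(0)+o_P(p_i)=p_i\xi_i+o_P(p_i)$. Hence

$$
\mathcal M_N\Lambda\hat t=\mathcal J_N^{-1/2}\xi+o_P(1).
$$

For a fixed unit vector $a$, we have $a'\mathcal J_N^{-1/2}\xi=Q(B)$, where $B=\sum_i(\mathcal J_N^{-1/2}a)_iV_i/p_i$. This variable has variance $1$, while $\|B\|_F=O(1)$ and $\|B\|\le C/\min_ip_i\to0$. Lemma 5.1 with $H=R'BR$ and the Cramér–Wold device show that $\mathcal M_N\Lambda\hat t\xrightarrow{d}N(0,I)$. By (3) and (4), this gives both limits in (6). □

## 6. An example.

Condition (15) makes the choice of a sieve explicit. Consider the nested model of Example 5.1 in Jiang (1997),

$$
y_{gjk}=\beta_g+\alpha_{gj}+\varepsilon_{gjk},\qquad 1\le g\le p,\quad j=1,2,\quad 1\le k\le n_g,
$$

with positive variance components and all $n_g\ge1$. The matrix $Z_1'AA'Z_1$ has diagonal blocks $n_g(I_2-\frac12 1_21_2')$, so the nonzero eigenvalues of $G_1$ are $n_1,\dots,n_p$. By Cauchy–Schwarz, the square of the off-diagonal entry in Definition 4.1 is at most $p/(N-p)$. Also

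$$
q_N^2=\sum_gn_g^2/(1+n_g)^2\asymp p .
$$

If $p\to\infty$ and $\limsup p/N<1/2$, Theorem 4.1 therefore applies to the sieve $[p^{-1/10},p^{1/10}]^2$. Here $M_N/\delta_N=p^{1/5}$, whereas the original construction requires $M_N/\delta_N=o(p^{1/10})$.

## 7. Concluding remarks.

7.1. Apart from the existence of the estimates, the proofs use maximality only through (8) and (9). Local maximizers satisfy (8), and roots of the REML equations satisfy it with equality. Under the assumptions of Theorem 4.1, its conclusions therefore hold for any selection of local maximizers on the box, or of roots lying in it. Under those of Theorem 3.1, the same is true on all of $\Phi$.

7.2. The sieve cannot be dropped from Theorem 4.1, as the non-Gaussian Example 5.2 of Jiang (1997) shows. We do not claim that the exponent $1/2$ in (15) is optimal, and we do not settle his question of whether the sieve is needed under normality.
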